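# Reconfiguration of Time-Bounded Descriptions with Arbitrarily Small Threshold Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the programs of length $N$ that print a string $x$ within a deadline, and join those that differ in one bit. An adjunction-universal machine simulates every machine with polynomial overhead, from a code followed by the unchanged input. Myrisiotis (arXiv, 2026) built one for which this graph is empty or connected, at every deadline, once $N\ge2^{|x|+2}+1$. For every $\varepsilon>0$, we build one with threshold $2^{\varepsilon|x|}+O_\varepsilon(1)$. Above this threshold the diameter is at most $N+(\log N)^{O(1)}$. The connectivity problem remains $\mathsf{PSPACE}$-complete, and polynomial for each fixed string. Among adjunction-universal machines that give one fixed, explicit machine a code of length $d$, the best exponent is $\Theta(2^{-d})$ as $d$ grows. For every adjunction-universal machine, all but finitely many strings need a threshold exponential in their prefix Kolmogorov complexity. Hence only finitely many strings have empty or connected graphs at all lengths and deadlines, which answers a question of Myrisiotis. The main tool is a deterministic, online, locally computable routing scheme with constant vertex congestion, for pairs within the stars of a fixed partition of the Boolean cube.

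## 1. Introduction

A string has many descriptions, and one can ask whether each can be turned into any other by small changes. Fix a machine $V$, a target $x$, a length $N$ and a deadline $t$. The *fiber* $\mathcal F_V(x,N,t)$ is the graph of length-$N$ programs that print $x$ within $t$ steps, with one-bit flips as edges. The *threshold* $N_V(x)$ is the least length from which all fibers of $x$ are empty or connected at all deadlines. It is infinite if there is no such length.

Myrisiotis [Myr26] introduced these graphs for *adjunction-universal* machines. Such a machine runs any machine $M$ on any input $z$, with polynomial overhead, on the program $\langle M\rangle_Vz$. The prefix $\langle M\rangle_V$ is the *code* of $M$. The *reference conditions* also ask that $V$ can take $M$ as an auxiliary input.

The main theorem of that paper [Myr26, Theorem 1.3] gives a machine with $N_V(x)\le2^{|x|+2}+1$. It also shows that, for every adjunction-universal $V$ and all large $m$, more than three quarters of the $m$-bit targets have $N_V(x)\ge2^{c_Vm-2}$ for some $c_V>0$. Its proof gives $c_V=2^{-2d-4}$, where $d$ is the length of the code of a fixed machine. These bounds do not say whether any exponent below one is possible.

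We show that every positive exponent is possible as an upper bound, and we find the optimal dependence on code length up to a constant factor.

### 1.1. Our Results

Table 1 compares the results with those of [Myr26], the only earlier bounds on these thresholds that we know.

| Setting | [Myr26] | This paper |
|---|---|---|
| Threshold of a constructed machine | $2^{\lvert x\rvert+2}+1$ | $2^{\varepsilon\lvert x\rvert}+O_\varepsilon(1)$, for any fixed $\varepsilon>0$ |
| Diameter above that threshold | $2N+4$ | $N+(\log N)^{O(1)}$ |
| Best exponent at large code length $d$ | between $2^{-2d-4}$ and $1$ | $\Theta(2^{-d})$ |
| Targets of large length $m$ that may escape a threshold $2^{\Omega_V(m)}$ | fewer than $2^m/4$ | at most $2^{m/2}$ |
| Targets with threshold zero | intrinsic density zero | finitely many |

*Table 1. In the third row, each paper measures the code of its own fixed machine. The last two rows concern every adjunction-universal $V$.*

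*Eventual connectivity.* The main construction lowers the exponent and keeps both complexity conclusions of the earlier theorem.

**Theorem 1.1** (Informal; Theorems 5.1 and 5.2). *For every $\varepsilon>0$ there are a machine satisfying the reference conditions and a constant $c$ with these properties.*

1. *For $N\ge2^{\varepsilon|x|}+c$ and every deadline, the fiber of $x$ is empty or connected, with diameter at most $N+(\log N)^{O(1)}$.*
2. *Connectivity of two given programs, with the deadline in unary, is $\mathsf{PSPACE}$-complete. For every fixed target it is in $\mathsf P$.*

*The optimal exponent.* Define the *exponent* of $V$ by
$$\gamma(V)=\limsup_{m\to\infty}\frac1m\log\max_{|x|=m}N_V(x).$$
Up to a constant factor overall, each further bit of code length halves the best exponent.

**Theorem 1.2** (Informal; Theorem 4.3 and Corollary 5.3). *There is an explicit machine $E$ such that, as $d\to\infty$, the infimum of $\gamma(V)$ over adjunction-universal $V$ with $|\langle E\rangle_V|=d$ is $\Theta(2^{-d})$.*

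*Individual targets.* Write $K(x)$ for prefix complexity, and $G(V)$ for the set of targets with threshold zero.

**Theorem 1.3** (Informal; Theorem 4.4 and Corollaries 6.1 and 6.2). *For every adjunction-universal $V$ there is a constant $a$ such that $N_V(x)>2^{K(x)/a}$ for all but finitely many $x$. In particular, $G(V)$ is finite.*

This answers Open Problem 2 of [Myr26] negatively.

### 1.2. Our Techniques

*From coloring to routing.* The earlier machine colors the cube so that every vertex has a neighbor of every color, and uses one color per target. Such a coloring of the $N$-cube has at most $N$ colors, which accounts for the exponent one. We need to serve $N^{1/\varepsilon}$ targets, so we choose connecting paths in response to the simulated outputs.

Three constraints apply. The code length is constant, so only constantly many paths may use a vertex. Programs halt at different times, so paths must be chosen online. Finally, a program on a path must discover that path with polynomial overhead, although the cube is exponentially large.

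*Routing most pairs.* Random four-step paths have constant expected congestion. We replace the random choices by a four-wise independent family of functions. Nearby vertices draw from disjoint parts of the family, and each discards the few functions that correlate with the local demands. All vertices can then choose simultaneously, and only a small constant fraction of each polynomial-size group of requests is rejected.

*Routing the rest.* An expander moves the rejected requests into a sparse part of the cube. There they are routed recursively, with the number of directions reduced from $s$ to $\sqrt s$. Congestion decreases geometrically along the recursion. The running time is a product $s^{O(1)}(\sqrt s)^{O(1)}\cdots$, which is polynomial.

*Counting for one target.* For Theorem 1.3, a simulated machine watches how many programs print each target. It supplies a constant fraction of that many descriptions, placed far apart. Connecting them would take more programs than the target has.

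### 1.3. Other Related Work

*Description sets.* The model, the count of vertices needed to connect separated descriptions, and the hardness reduction come from [Myr26]. So does the idea of admitting a connected core first. Lemma 3.5 generalizes that paper's parity-controlled helper modes. Bauwens, Kozachinskiy and Shen study adjunction without time bounds [BKS25]. The relation between complexity and the number of descriptions is classical [Cha75; Gác21, Section 1.7]. Theorem 4.4 combines it with the parity checks of [BRC60, Hoc59]. Syndrome colorings of the cube appear in [CKTV15].

*Routing.* We use intermediate destinations as in Valiant and Brebner [VB81], multistage switching as in Clos [Clo53], and exponential potentials as in Aspnes et al. [AAF+97]. Lemma 3.7 is a form of online matching in expanders. That method is due to Feldman, Friedman and Pippenger [FFP88], with efficient versions in [ABC+96, AC07, DN23]. Those algorithms take time polynomial in the number of vertices, so we apply the method only to small sets.

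*Local computation.* Our routers are deterministic local computation algorithms [RTVX11] with online arrivals. Choosing mutually compatible seeds is an instance of conflict coloring [FHK16]. The second-moment argument in Lemma 3.8 is in the style of analyses of non-malleable extractors [CRS14, Li12].

### 1.4. Discussion

The leading term of the diameter is optimal. The code of a machine that always prints $x$, followed by all zeros or by all ones, gives two programs at distance $N-O_{V,x}(1)$.

Two features of the earlier results are not retained. Programs here are within polylogarithmically many flips of the core, whereas three suffice in [Myr26]. Also, Theorem 4.4 holds at all sufficiently late deadlines and gives no polynomial bound on the first such deadline. Our constants are large and have not been optimized.

### 1.5. Open Problems

Theorem 1.2 leaves a constant factor undetermined.

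**Open Problem 1.** Does $2^d$ times the infimum in Theorem 1.2 converge?

Open Problems 1 and 3 of [Myr26], on hardness for every machine and on edit graphs, are not addressed here.

**AI Disclosure.** This paper, including its proofs, was produced by Claude, an AI system.

### 1.6. Paper Organization

Section 2 fixes the model, and Section 3 proves the routing theorem. Section 4 contains the lower bounds and is independent of Section 3. Section 5 builds the machines. Section 6 treats individual targets.

## 2. Preliminaries

Logarithms are to base two. The cube $Q_n$ has vertex set $\{0,1\}^n$ and joins words at Hamming distance one. A vertex set is *connected* if it induces a connected subgraph.

Machines are deterministic multitape Turing machines, as in [Myr26, Section 2.2]. A computation prints a string, halts with the non-string $\bot$, or diverges. A machine $V$ is *adjunction-universal* if it prints every string on some program and has a polynomial-time code map $M\mapsto\langle M\rangle_V$ with the following property. If $M(z)$ halts in $T$ steps, then $V(\langle M\rangle_Vz)$ halts with the same result, within one fixed polynomial in $T$, $|z|$ and $|\langle M\rangle_V|$. Otherwise it diverges.

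It satisfies the *reference conditions* if, in addition, it simulates $M(p)$ in the same sense on program $p$, when its auxiliary input is a second polynomial-time computable code of $M$. Fibers always use the empty auxiliary input.

The *untimed fiber* at length $N$ is the union of the fibers over all deadlines. It equals the fiber at every sufficiently late deadline. The language $\mathrm{Conn}(V)$ consists of the tuples $(x,1^t,p,p')$ such that $p$ and $p'$ lie in one component of $\mathcal F_V(x,|p|,t)$. Its restriction to a fixed target is $\mathrm{Conn}_x(V)$.

**Fact 2.1** ([Myr26]).

1. *There is an adjunction-universal machine $U$ whose code of $M$ is a description $\langle M\rangle$ of its control and hardwired data, and which diverges on every program obtained from $\langle M\rangle z$ by flipping one bit of $\langle M\rangle$* (Proposition 3.3, Definition 3.5).
2. *An adjunction-universal machine without auxiliary input can be extended to satisfy the reference conditions, with the same codes and fibers* (Lemma 3.25).
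3. *$\mathrm{Conn}(V)\in\mathsf{PSPACE}$. If all thresholds of $V$ are finite, then $\mathrm{Conn}_x(V)\in\mathsf P$ for every $x$* (Proposition 3.22, Corollary 5.3).
4. *Every finite set is $G(V)$ for some $V$ satisfying the reference conditions* (Theorem 6.3).

**Fact 2.2** ([GKMP09]). *It is $\mathsf{PSPACE}$-complete to decide whether two satisfying assignments of a CNF formula are joined by one-bit flips through satisfying assignments.*

**Fact 2.3** ([GG81], after adding loops and taking a fixed power). *For every $\lambda>0$ there is $D$ such that, for every perfect square $m$, one can construct in time $m^{O(1)}$ a $D$-regular multigraph on $m$ vertices whose normalized adjacency matrix has norm at most $\lambda$ on the vectors of sum zero.*

**Fact 2.4** (Kraft–Chaitin; [Cha75]). *Given lengths $l_1,l_2,\dots$ with $\sum_i2^{-l_i}\le1$, one can computably and online assign binary words of these lengths, none a prefix of another.*

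## 3. Local Routing in the Cube

This section constructs the paths used in Section 5. It does not involve universal machines.

### 3.1. Stars and Routers

For a power of two $s$, a *register of order $s$* is a block of $s$ coordinates indexed by the field $\mathbb F_s$. The *syndrome* of a word $w$ in this block is $\sum_{a:w_a=1}a$. For $z$ of syndrome zero, the *star* of $z$ is $\{z+e_a:a\in\mathbb F_s\}$, where $e_a$ is a unit vector. Every word lies in exactly one star, and its syndrome identifies it within that star.

Given disjoint registers in a cube, a *cell* is obtained by fixing a star in each register and fixing all other coordinates. The *position* of a vertex is its tuple of syndromes. Each cell has exactly one vertex at each position.

**Definition 3.1** (Schedules and routers). A *request* is a pair of vertices in one cell, its *source* and *sink*, together with a *round* $b\ge1$. A *schedule* is a set of requests with distinct sources and distinct sinks. Requests are ordered by round, and then lexicographically by source.

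A *router* assigns to every request of every schedule a *route*, a connected set containing its source and sink. It has *congestion* $L$ if each vertex lies in at most $L$ routes, and *size* $\ell$ if each route has at most $\ell$ vertices.

It has *cost* $\Gamma$ if a deterministic algorithm, given a vertex $y$ and a round $b$, lists in time $\Gamma^b$ the requests of rounds at most $b$ whose routes contain $y$. The algorithm accesses the schedule only by asking for the requests of rounds at most $b$ with a given source or sink.

In particular, a route does not depend on later rounds. Times in this section refer to a random-access machine, which a Turing machine simulates with polynomial overhead.

**Theorem 3.2** (Local routing with constant congestion). *There are absolute constants $L,C$ such that the following holds for every $s=2^{2^j}$ with $j\ge1$. Some cube consisting of a register of order $s$ and at most $s^{129}$ auxiliary coordinates has a router for the cells of that register, with congestion $L$, size $(\log s)^C$ and cost $s^C$. The construction is uniform in $s$.*

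For a request from $z+e_a$ to $z+e_{a'}$ in $Q_s$, and for $c\in\mathbb F_s$, let $W_c$ be the walk
$$z+e_a,\quad z+e_a+e_c,\quad z+e_c,\quad z+e_{a'}+e_c,\quad z+e_{a'}.$$
Call its three inner terms its first, second and third *relay*. For each $i\in\{1,2,3\}$:

- **(W1)** As $c$ varies, the $i$-th relay of a request runs through the $s$ neighbors of one vertex.
- **(W2)** In a schedule, at most $s$ pairs (request, $c$) have a given vertex as $i$-th relay.

For (W1), that vertex is the source, $z$, or the sink. For (W2), a first relay together with $c$ determines the source, and a third relay together with $c$ determines the sink. A second relay determines $c$ and the star, which has at most $s$ requests.

### 3.2. Balancing, Wiring, and Concentration

We begin with the standard potential argument for online choices.

**Lemma 3.3** (Online balancing). *Items arrive one at a time, each with a nonempty set of options that may depend on earlier choices. An option adds $0$ or $1$ to each of $J$ counters. Let $\mu_j$ be the sum, over the items so far, of the increment of counter $j$ averaged over the item's options. A polynomial-time rule keeps each counter $j$ at most $2\mu_j+\log J$.*

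*Proof.* Give a counter of value $v$ the weight $2^v/\prod(1+\mu)$, where $\mu$ ranges over its average increments so far. A uniformly random option preserves each weight in expectation. Choose an option that does not increase the total weight, which is initially $J$. The bound follows from $1+\mu\le4^\mu$. ∎

This suffices when exponential time is available.

**Lemma 3.4** (A slow router). *The stars of $Q_s$ have a router that uses only walks $W_c$, has congestion $110$, and computes all routes of rounds at most $b$ from those rounds in time $2^{O(s)}b^{O(1)}$.*

*Proof.* Process the requests in order. An option $c$ is allowed if, for each $i$, its $i$-th relay has served as an $i$-th relay fewer than $36$ times. For each vertex $v$ and each $i$, count the chosen walks whose $i$-th relay is adjacent to $v$. Apply Lemma 3.3 to these $3\cdot2^s$ counters.

While all counters are at most $6s$, (W1) shows that at most $3\cdot6s/36=s/2$ options are disallowed. Then (W2) gives $\mu_j\le(2/s)s^2=2s$. So after the next choice every counter is at most $4s+\log(3\cdot2^s)\le6s$, and the invariant persists. A vertex is a relay at most $108$ times and an endpoint at most twice. ∎

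Further coordinates let us separate routes that share a vertex. For $y\in Q_n$ and $j\in\{0,1\}^e$, define *slot $j$ of $y$* as
$$B(y,j)=\begin{cases}\{jvy:v\in\{0,1\}^e\}&\text{if $y$ has even weight},\\ \{vjy:v\in\{0,1\}^e\}&\text{if $y$ has odd weight}.\end{cases}$$
We also read $j$ as an integer.

**Lemma 3.5** (Slots). *The slots partition $Q_{2e+n}$ into subcubes of dimension $e$, and $jjy\in B(y,j)$. For $y\ne y'$, an edge joins $B(y,j)$ to $B(y',j')$ if and only if $y$ and $y'$ are adjacent.*

*Proof.* If $y$ is even and $y'$ is a neighbor, take the edge from $jj'y$ to $jj'y'$. The other assertions are immediate from the definition. ∎

Connections that are known in advance, and are the same in every cell, need no coordination between cells.

**Lemma 3.6** (Fixed wiring). *Fix constants $k,\Delta$. In a cube with $k$ registers, take a list of ordered pairs of positions in which each position occurs at most $\Delta$ times on each side. In every cell, all listed pairs can be joined by walks of length $O_k(1)$, with total congestion $O_{k,\Delta}(1)$. The walks through a given vertex can be listed in time polynomial in the dimension and the number of positions.*

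*Proof.* By König's edge-coloring theorem, the list is covered by $\Delta$ permutations of the positions.

Consider a permutation $(a,v)\mapsto(a',v')$ of a product $A\times A'$. The pairs $(v,v')$ form an $|A|$-regular bipartite multigraph, whose edges can be properly colored by elements $c\in A$. The permutation then factors as
$$(a,v)\mapsto(c,v)\mapsto(c,v')\mapsto(a',v').$$
By induction, it is a product of $2k-1$ permutations, each changing one syndrome.

In such a factor, each value of the other syndromes gives a permutation $\pi$ of some $\mathbb F_s$. Choose $c(a)$ greedily so that each of the maps $a\mapsto a+c(a)$, $a\mapsto c(a)$ and $a\mapsto\pi(a)+c(a)$ takes each value at most three times. At every step each map excludes fewer than $s/3$ choices, so this is possible.

Use $W_{c(a)}$ in every cell. The three maps give the syndromes of its relays. Hence the position of an $i$-th relay leaves at most three values of $a$, and the relay together with $a$ determines the walk. This bounds the congestion and gives the listing algorithm. ∎

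The next lemma moves any sufficiently small set into a fixed small region.

**Lemma 3.7** (Online concentration; cf. [FFP88, ABC+96, DN23]). *Fix an integer $k\ge1$. For every perfect square $m\ge20$, one can construct in polynomial time a bipartite multigraph with $km$ left vertices, $m$ right vertices and degrees $O_k(1)$. A polynomial-time online rule assigns distinct neighbors to any sequence of at most $m/10$ distinct left vertices.*

*Proof.* Use Fact 2.3 with $\lambda^2=1/(32k)$. Join each of $k$ left copies of the vertex set to one right copy by the edges of that graph. Call a left vertex *critical* for a right set $Y$ if at least half its edges enter $Y$.

Let $f_v$ be the fraction of the edges of $v$ that enter $Y$. In each copy, $\sum_v(f_v-|Y|/m)^2\le\lambda^2|Y|$. Therefore
$$|Y|\le m/4\quad\Longrightarrow\quad\text{at most }16k\lambda^2|Y|=|Y|/2\text{ vertices are critical for }Y.\tag{3.1}$$

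Maintain a matching, with right vertex set $Y$, such that between arrivals every vertex critical for $Y$ is matched. An arriving vertex that is already matched receives its partner. Otherwise put $Y_0=Y$ and insert the vertex into the matching. Then insert unmatched critical vertices one at a time until none remains, and return the partner of the arrival. Each insertion uses an augmenting path that avoids $Y_0$. It adds one vertex to $Y$ and preserves all pairs formed before this arrival.

We show by induction that every insertion succeeds and leaves $|Y|\le m/5$. Let $X$ be the set of vertices inserted for this arrival, including the current one. Then $|X|\le m/5+1\le m/4$, and no member of $X$ is critical for $Y_0$. Every $X'\subseteq X$ therefore consists of vertices critical for its set $Y'$ of neighbors outside $Y_0$. By (3.1), $|Y'|<|X'|$ is impossible. Hall's theorem gives a matching of $X$ avoiding $Y_0$, and hence the augmenting path.

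After the insertion, $|Y|\le m/4$, and every matched left vertex has arrived or is critical for $Y$. Thus $|Y|\le m/10+|Y|/2$. ∎

### 3.3. Routing Most Requests

Let $s\ge4$ be a power of two. A *seed* is an element of the field with $s^{32}$ elements, which we identify with $\mathbb F_s^{32}$. Let $\Omega$ be the set of polynomials of degree at most three over this field, so $|\Omega|=s^{128}$. For a seed $i$ and $u\in\Omega$, let $g_i(u)\in\mathbb F_s$ be the first coordinate of $u(i)$. For uniform $u$, the values at any four distinct seeds are independent and uniform.

A *test* is a function $\phi:\Omega\times\mathbb F_s^2\to\{0,1\}$. An ordered pair $(i,j)$ of distinct seeds *fails* it if
$$\mathbb E_u\,\phi(u,g_i(u),g_j(u))>\mathbb E_{u,c,c'}\,\phi(u,c,c')+s^{-8},$$
where $u,c,c'$ are independent and uniform.

**Lemma 3.8** (Few seeds cover all failures). *From the table of a test, one can compute in time $s^{O(1)}$ a set of at most $2s^{18}$ seeds that meets every failing pair.*

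*Proof.* Greedily take a maximal family of disjoint failing pairs, and output their seeds. Suppose that the family has $k\ge1$ pairs. Let $f_u(c,c')$ be the fraction of these pairs $(i,j)$ with $(g_i(u),g_j(u))=(c,c')$. By four-wise independence, it has mean $s^{-2}$ and variance at most $1/(ks^2)$. Averaging the $k$ failure inequalities gives
$$s^{-8}<\sum_{c,c'}\mathbb E_u\,|f_u(c,c')-s^{-2}|\le s/\sqrt k.$$
Hence $k<s^{18}$. ∎

Call these seeds *forbidden* by the test. If the test ignores its last argument, an unforbidden seed $i$ satisfies the corresponding one-seed bound, since it can be paired with another unforbidden seed.

View $\Omega\times Q_s$ as a disjoint union of copies of $Q_s$. In the next lemma, each request lies in one star of one copy.

**Lemma 3.9** (Routing all but a small fraction). *For every $\eta>0$ there is a rule that either rejects a request or routes it along some $W_c$, with congestion $O_\eta(1)$. For each star $S$, it rejects at most $\eta s|\Omega|$ requests in $\Omega\times S$ over all rounds. For rounds at most $b$, the routes through a vertex and the status of a request can be computed in time $s^{O(b)}$, with the access of Definition 3.1.*

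*Proof.* Route the requests of rounds $b>s$ by Lemma 3.4, separately in each copy. None is rejected, and the time is $2^{O(b)}$. In the rest of the proof, all rounds are at most $s$.

*Tentative walks.* In round $b$, each $w\in Q_s$ chooses a seed $i(w,b)$. A request of that round with source $(u,w)$ tentatively takes $W_c$ with $c=g_{i(w,b)}(u)$.

Let $P_{w,b}(u,c,y)$ indicate that $(u,w)$ is the source of a round-$b$ request whose walk $W_c$ has $(u,y)$ as a relay. Put
$$X_{w,b}(u,y)=P_{w,b}(u,g_{i(w,b)}(u),y),\qquad M_{w,b}(u,y)=\mathbb E_c\,P_{w,b}(u,c,y).$$
These vanish unless $w$ and $y$ are within distance three. A ball of radius three has at most $s^3$ vertices. By (W2),
$$\sum_{w,b}M_{w,b}(u,y)\le3.\tag{3.2}$$

*Choosing the seeds.* For every $y$, and all $w,w'$ within distance three of $y$, we require the following. All functions are evaluated at $(u,y)$.
$$\mathbb E_uX_{w,b}\le\mathbb E_uM_{w,b}+s^{-8},\tag{3.3}$$
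$$\mathbb E_uX_{w,b}X_{w',b'}\le\mathbb E_uM_{w,b}X_{w',b'}+s^{-8}\qquad(b'<b),\tag{3.4}$$
$$\mathbb E_uX_{w,b}X_{w',b}\le\mathbb E_uM_{w,b}M_{w',b}+s^{-8}\qquad(w'\ne w).\tag{3.5}$$
The corresponding tests are
$$P_{w,b}(u,c,y),\qquad P_{w,b}(u,c,y)X_{w',b'}(u,y),\qquad P_{w,b}(u,c,y)P_{w',b}(u,c',y).$$
Assign the first two kinds to $w$. For the third, take one test per unordered pair $\{w,w'\}$ and vertex $y$, and assign it to both $w$ and $w'$. No test depends on a seed of round $b$. At most $s^7$ tests are assigned to $w$ in this round, and together they forbid at most $2s^{25}$ seeds.

Let $\chi(w)=(\sum_{a:w_a=1}a^j)_{j=0}^5$, with $0^0=1$. Vandermonde matrices are invertible, so distinct words within distance six have different values of $\chi$. There are $s^{26}>2s^{25}$ seeds whose first six coordinates are $\chi(w)$. Let $i(w,b)$ be the first of them not forbidden by any test assigned to $w$ in this round.

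This gives (3.3) and (3.4). In (3.5) the two seeds are distinct and unforbidden, so that inequality holds too.

*Rejections.* Put $\kappa=\lceil22/\eta\rceil$. Reject a round-$b$ request if one of its tentative relays is also a relay of at least $\kappa$ other tentative walks of rounds at most $b$. Each vertex is then a relay of at most $\kappa$ accepted walks, as one sees by considering the last of them.

Let $\Lambda=\sum_{w,b}X_{w,b}$. By (3.2) and (3.3), $\mathbb E_u\Lambda(u,y)\le3+s^4s^{-8}\le4$ for every $y$.

Fix a star $S$, and define
$$\nu(y)=\tfrac2s\,|\{w\in S:w\text{ is adjacent to }y\}|+\mathbf 1[y\in S].$$
Then $\sum_y\nu(y)=3s$. Since sources are distinct and sinks are distinct, $\sum_{w\in S,\,b}M_{w,b}(u,y)\le\nu(y)$ for every $u$. The first term of $\nu$ accounts for first and third relays, and the second term for second relays.

If $R$ requests in $\Omega\times S$ are rejected, then
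$$\frac{\kappa R}{|\Omega|}\le\sum_{w\in S,\,b,\,y}\ \sum_{\substack{(w',b')\ne(w,b)\\b'\le b}}\mathbb E_uX_{w,b}X_{w',b'}.$$
At most $s^9$ terms have both $w$ and $w'$ within distance three of $y$, and the others vanish. By (3.4), (3.5) and (3.2), the sum is at most
$$s+\sum_y\nu(y)\,\mathbb E_u(\Lambda(u,y)+3)\le22s.$$
Thus $R\le\eta s|\Omega|$.

*Running time.* The seed $i(w,b)$ is computed in time $s^{O(1)}$ from the requests and earlier seeds of words within distance six of $w$. This recursion has depth at most $b$ and branching $s^{O(1)}$. Listing the routes through a vertex, or deciding a rejection, needs $s^{O(1)}$ seeds. ∎

### 3.4. Routing All Requests

A router for one register gives a router for many. We use this both in the recursion and in Section 5.

**Lemma 3.10** (Several registers). *Let $r\ge1$, and let $q$ be a power of two that is sufficiently large in terms of $r$. Suppose that a register of order $q$, with $a\le q^{129}$ auxiliary coordinates, has a router with congestion $L$, size $\ell$ and cost $\Gamma$. Form a cube from a header of $g=\lceil\log(4r+1)\rceil$ bits, $r+1$ registers of order $q$, and $a$ auxiliary coordinates. Its cells with header zero have a router with congestion $12L$, size $O(r\ell)$ and cost $q^{O(r)}\Gamma$.*

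*Proof.* Write positions as $(\lambda,v)\in\mathbb F_q\times\mathbb F_q^r$. Each cell processes its own requests in order and divides them into hops.

*Intermediate positions.* For a request from $(\lambda,v)$ to $(\lambda',v')$, choose $v^*\in\mathbb F_q^r$. Change $v$ into $v^*$ one coordinate at a time, from left to right, and then change $v^*$ into $v'$ in the same way. This gives $v=v^0,\dots,v^{2r}=v'$.

For each $(i,f)$, count the requests with $v^i=f$. If $i\le r$, at most $q^{i+1}$ sources are compatible with $f$, and each contributes with probability $q^{-i}$ for uniform $v^*$. If $i=r+j$, at most $q^{r-j+1}$ sinks are compatible, and each contributes with probability $q^{j-r}$. So every counter has total mean at most $q$. Choosing $v^*$ by Lemma 3.3 keeps it at most $2q+\log((2r+1)q^r)\le3q$.

For $1\le i\le2r$, choose $\lambda_i\in\mathbb F_q$ that has been chosen at step $i$ by fewer than six earlier requests with the same $v^{i-1}$, and by fewer than six with the same $v^i$. Each condition excludes fewer than $q/2$ values. With $\lambda_0=\lambda$, use the hops
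$$(\lambda_{i-1},v^{i-1})\to(\lambda_i,v^{i-1})\to(\lambda_i,v^i)\qquad(1\le i\le2r),$$
and a last hop to $(\lambda',v')$.

The $j$-th hop changes only one register, determined by $j$. A vertex is the source of at most six $j$-th hops and the sink of at most six. Greedy coloring therefore splits the $j$-th hops online into eleven schedules.

*Routes.* Let $\theta_1=0^g,\theta_2,\dots,\theta_{2^g}$ be a Hamiltonian cycle of $Q_g$. Route the $j$-th hops under header $\theta_j$, with eleven copies of the given router for each setting of the other $r$ registers. For $j>4r+1$, add the sink with its header replaced by $\theta_j$. Finally add the sink itself.

Consecutive pieces are joined by a header flip, so their union is connected. The congestion is at most $11L+1$. Listing the routes through a vertex calls the given router at most eleven times. Each of its queries is answered by replaying the choices of one cell, which has $q^{r+1}$ vertices. The same replay identifies the request to which a hop belongs. ∎

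*Proof of Theorem 3.2.* For $s$ below a large absolute constant, use Lemma 3.4. Otherwise write $s=q^2$, and assume a router of order $q$ with congestion $L\ge110$, size $\ell(q)$ and cost $\Gamma(q)$. All implied constants below are independent of $s$ and $L$.

*An inner router with half the congestion.* Apply Lemma 3.10 with $r=257$, so that $g=11$. Add ten further header bits, and use Lemma 3.5 with $e=5$. In each route, replace every vertex $y$ by $B(y,j)$, where $j$ is the rank of the request among those using $y$, modulo $32$. Also add all $2^{10}$ extensions of its source and of its sink.

This *inner router* serves the cells whose $21$ header bits are zero. Its congestion is at most $\lceil12L/32\rceil+2\le L/2$. Each of its cells has $m=q^{258}=s^{129}$ vertices.

*The cube.* Take the given register $R$ of order $s$, a register $R'$ of order $s^{128}$, and the coordinates of the inner router. There are at most $s^{128}+258q+21+q^{129}\le s^{129}$ coordinates outside $R$.

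Fixing a star of $R'$ and all coordinates outside $R\cup R'$ gives a copy of $\Omega\times Q_s$. Apply Lemma 3.9 in each copy, with $\eta=2^{-21}/10$. It remains to route the rejected requests.

*Concentration.* Fix stars in all $260$ registers, and fix the auxiliary coordinates of the inner router. A vertex is now a triple $(\theta,\alpha,\beta)$. Here $\theta$ is the header, $\alpha$ is the position in $(R,R')$, and $\beta$ is the position in the $258$ small registers. Identify both sets of positions with $\{1,\dots,m\}$.

For each $\beta$, define the *block* and its *partner* as
$$\{(\theta,\alpha,\beta):\text{all }\theta,\alpha\}\qquad\text{and}\qquad\{(0,\beta,\beta'):\text{all }\beta'\}.$$
The block has $2^{21}m$ vertices. Both ends of a request lie in one block, and a block has at most $2^{21}\eta m=m/10$ rejected requests. The partner is a cell of the inner router for one setting of $(R,R')$. Distinct blocks have distinct partners.

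Place the graph of Lemma 3.7 between each block and its partner. Realize an edge by first clearing $\theta$, and then moving from $(\alpha,\beta)$ to $(\beta,\beta')$ by Lemma 3.6. The list of position pairs is the same for every choice of stars, and each position occurs $O(1)$ times. All edges are therefore realized together by walks of length $O(1)$ and congestion $O(1)$.

In each block, run the online rule of Lemma 3.7 on the rejected sources, and separately on the rejected sinks. This turns each rejected request into a request of the same round in the partner. The new requests form a schedule. Route them with one copy of the inner router for each setting of $(R,R')$, and attach the two edge walks to each route.

*Bounds.* The congestion is at most $L/2+O(1)$, which is at most $L$ for a large enough absolute constant $L$. The size is $O(\ell(q))$.

Listing the routes through a vertex takes $O(1)$ calls to the router of order $q$. Each resulting query is answered by finding the rejections in one block and replaying the subsequent choices, in time $s^{O(b)}$. The same computation tells which requests use a given edge walk. Hence $\Gamma(s)\le s^{O(1)}\Gamma(\sqrt s)$.

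There are at most $\log\log s$ levels, so $\ell(s)=(\log s)^{O(1)}$. The exponents in the cost form a geometric series, so $\Gamma(s)=s^{O(1)}$. ∎

## 4. Fragmentation Forced by Adjunction

Both lower bounds use a nested version of the parity checks in [Myr26, Lemma 4.6].

**Lemma 4.1** (Nested checks). *Given $n\ge1$, put $s=\lceil\log(n+1)\rceil$. One can compute an invertible binary $n\times n$ matrix $T_n$ with the following property. If $w\ne w'$ and $T_nw,T_nw'$ agree in their first $j$ bits, then $w,w'$ are at distance greater than $j/s$.*

*Proof.* Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_{2^s}$. List the rows $(\alpha_1^i,\dots,\alpha_n^i)$ for $i=0,\dots,n-1$, each expanded into $s$ binary rows. By the Vandermonde determinant, a nonzero vector annihilated by the first $k$ field rows has weight greater than $k$. In particular, the list has rank $n$.

Delete every binary row that depends on earlier ones, and let $T_n$ be the result. The span of its first $j$ rows contains the first $j$ rows of the list. Thus $w+w'$ has weight at least $\lfloor j/s\rfloor+1$. ∎

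**Lemma 4.2** ([Myr26, Lemma 4.7]). *A connected set in a cube that contains $k\ge2$ vertices at pairwise distance at least $D$ has at least $kD/2$ vertices.*

*Proof.* A closed walk around a spanning tree uses each edge twice. It visits all $k$ vertices, so its length is at least $kD$. ∎

Let $E$ be the machine that, on an input $w$ of length $n\ge1$, prints the first $n\bmod s^2$ bits of $T_nw$, where $s=\lceil\log(n+1)\rceil$. Its parameters come from the input length alone. It therefore needs no unary copy of its code length, which is the origin of the factor two in the earlier $2^{-2d-4}$.

**Theorem 4.3** (A lower bound on the exponent; previewed in Theorem 1.2). *Let $V$ be adjunction-universal, and put $d=|\langle E\rangle_V|$. For all large $m$, more than three quarters of the $m$-bit targets satisfy $N_V(x)>2^{m/2^{d+3}-2}$.*

*Proof.* Put $s=\lfloor m/2^{d+3}\rfloor$. For large $m$ we have $m<s^2\le2^{s-1}$. Choose $n$ with $2^{s-1}\le n<2^s$ and $n\equiv m\pmod{s^2}$.

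Each $m$-bit target has $2^{n-m}\ge2$ programs $\langle E\rangle_Vw$ with $|w|=n$, at pairwise distance greater than $m/s\ge2^{d+3}$. If its untimed fiber at length $n+d$ is connected, that fiber has more than $2^{n-m+d+2}$ vertices by Lemma 4.2. Fibers of distinct targets are disjoint, so this happens for fewer than $2^m/4$ targets. All others have $N_V(x)>n\ge2^{s-1}$. ∎

Letting the simulated machine depend on $V$ gives a bound for each individual target.

**Theorem 4.4** (Fragmentation of individual targets; previewed in Theorem 1.3). *For every adjunction-universal $V$ there is a constant $a$ such that, whenever*
$$K(x)+a\le N\le2^{K(x)/a},$$
*the untimed fiber of $x$ at length $N$ has at least $2^{N-K(x)-a+1}$ components.*

*Proof.* *The simulated machine.* On input $1^d0w$, a machine $M$ puts $n=|w|$ and $N=n+2d+1$. It runs $V$ on all length-$N$ programs in parallel. It lists a pair $(x,k)$, with $0\le k<n$, once $2^{N-k}$ of these programs have printed $x$.

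For one $x$, the sum of $2^{-k-1}$ over its listed pairs is at most the fraction of programs that print $x$. Fact 2.4 therefore assigns prefix-free words of length $k+1$ to all listed pairs. The assignment depends only on $d$ and $n$. The machine prints $x$ when a word assigned to some $(x,k)$ is a prefix of $T_nw$.

Now fix $d=|\langle M\rangle_V|$, so that the programs $\langle M\rangle_V1^d0w$ have length $N$. Each listed pair $(x,k)$ gives $2^{n-k-1}$ such programs for $x$. For $N\ge2$, their pairwise distances exceed $(k+1)/(2\log N)$ by Lemma 4.1.

*The size of the fiber.* Let $P$ be the number of length-$N$ programs that print $x$. Consider a machine that runs the optimal prefix-free machine on all prefixes of its input in parallel, and let $a_1$ be the length of its code for $V$. It shows that $P\ge2^{N-K(x)-a_1}$ whenever $N\ge K(x)+a_1$. Define the integer $k$ by
$$2^{N-k}\le P<2^{N-k+1}.$$
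Then $0\le k\le K(x)+a_1$. Moreover, $x$ belongs to a set of at most $2^k$ strings that can be enumerated from $N$ and $k$. Hence $K(x)\le k+a_2\log N$ for a constant $a_2$.

Take $a=\max\{a_1+2d+4,\ a_2+2^{2d+6}\}$. The hypotheses give $k\le n-3$ and $k\ge2^{2d+6}\log N$. So $(x,k)$ is listed, and the fiber contains $W=2^{N-k-2d-2}$ programs at pairwise distance at least $D=2^{2d+5}$.

*Counting components.* If there were fewer than $W/2$ components, more than $W/2$ of these programs would share a component with another. Lemma 4.2, applied to each such component, would give $P>DW/4=2^{N-k+1}$, a contradiction. Finally, $W/2\ge2^{N-K(x)-a+1}$. ∎

## 5. Eventual Connectivity with Small Exponent

We now turn routes into programs. Each route receives its own slots, and these halt together with the programs that the route connects.

**Theorem 5.1** (Connectivity at every deadline; previewed in Theorem 1.1). *There is an absolute constant $e$ such that, for every $r\ge1$, some machine $V_r$ satisfies the reference conditions with codes $0^h\langle M\rangle$, where $h=2e+\lceil\log(4r+1)\rceil$. For a constant $c_r$, every fiber $\mathcal F_{V_r}(x,N,t)$ with*
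$$N\ge2^{260|x|/(r+1)}+c_r$$
*is empty or connected, with diameter at most $N+(\log N)^{O(1)}$.*

*Proof.* Take $L$ from Theorem 3.2, choose $e$ with $2^e\ge36L+3$, and put $g=\lceil\log(4r+1)\rceil$. Programs shorter than $h$ diverge. Every other length-$N$ program lies in exactly one slot $B(y,j)$ of Lemma 3.5. Write $y=\theta p$, with a header $\theta$ of $g$ bits and a *body* $p$ of $n=N-h$ bits.

*The palette.* For $n\ge n_0(r)$, let $q$ be the largest number of the form $2^{2^i}$ with $q^{130}\le n$. Then $q>n^{1/260}$. Put $k=(r+1)\log q$.

If $n_0(r)$ is large enough, Lemma 3.10 applies to the router of order $q$. The body then has room for its $r+1$ registers, its auxiliary coordinates, and a separate *tag* of $k$ bits. Use a separate copy of the resulting router for each setting of the tag and the unused bits. Identify positions with $k$-bit words.

The *palette* consists of the strings $x$ with $|x|<k$. Each has its own index $\iota(x)=0^{k-1-|x|}1x$. For $n<n_0(r)$ the palette is empty. With $c_r=n_0(r)+h$, the bound in the statement puts $x$ in the palette.

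*The requests.* A body $p$ *arrives* in round $b$ if $b\ge1$ is least such that $U(p)$ halts within $N^b$ steps. Fix a cell and a palette string $x$. Let $p_0$ be the body at position $\iota(x)$ in that cell. Let $p_1,p_2,\dots$ be the bodies in the cell on which $U$ prints $x$, ordered by round and then lexicographically.

When $p_i$ arrives, request a route from $0^gp_i$ to $0^gp_{\lfloor i/2\rfloor}$. Divide all these requests into three classes: $i=1$, even $i$, and odd $i>1$. A body has at most one output and exactly one position, so each class is a schedule. Route the classes separately. The total congestion is at most $36L$.

*Filling the slots.* Each slot receives at most one value, as follows.

- Slot $0$ of $0^gp$ receives $U(p)$, possibly $\bot$, in the round in which $p$ arrives.
- For a palette string $x$, slot $1$ of $0^gp$ receives $x$ in round one if the position of $p$ is $\iota(x)$.
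- For a palette string $x$, slot $2$ of $0^gp$ receives $x$ in round one if the tag of $p$ is $\iota(x)$.
- Order the routes through $y$ by round, class and source. For $i\ge1$, slot $i+2$ of $y$ receives the string $x$ of the $i$-th route, in the round of its request.

*The machine and its clock.* On a program in $B(y,j)$, the machine works in stages $b=1,2,\dots$. Stage $b$ determines whether this slot has received a value by round $b$. If so, the machine halts with that value at the end of the stage.

A query to a schedule is answered by running $U$ for $N^b$ steps on the $q^{r+1}$ bodies of one cell. By Theorem 3.2 and Lemma 3.10, stage $b$ takes $N^{O_r(b)}$ Turing-machine steps, including the output.

After an initial scan that measures $N$, run a clock on separate tapes, in parallel with this work. Let the clock depend only on $N$ and $b$, and let it outlast the work of the stage. Stage $b$ then ends at a time $\tau(N,b)$ common to all length-$N$ programs that reach it. We may take $\tau(N,b)\le N^{cb}$ for an integer $c=c(r)$.

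Consequently, all fibers are empty before $\tau(N,1)$. For $\tau(N,b)\le t<\tau(N,b+1)$, the fiber of $x$ is exactly the union of the slots that have received $x$ by round $b$.

*The reference conditions.* The program $0^hp$ lies in $B(0^gp,0)$, so it diverges if $U(p)$ does. If $U(p)$ halts in $T$ steps and arrives in round $b$, then $N^b\le N(T+1)$. Thus $V_r(0^hp)$ halts with the same result within $(N(T+1))^c$ steps. So $V_r$ is adjunction-universal with codes $0^h\langle M\rangle$. Apply Fact 2.1(2).

*Connectivity and diameter.* Fix a palette string $x$ and a round $b$. Let $Y$ be the set of vertices with a slot that has received $x$ by round $b$. It contains the subcube $Y_0$ of all $0^gp$ with tag $\iota(x)$. Let $j$ be the $e$-bit word for $2$. The *core* $\{jjy:y\in Y_0\}$ is a subcube contained in the fiber.

Every $y\in Y$ has a short walk in $Y$ to $Y_0$. If slot $2$ of $y$ holds $x$, then $y\in Y_0$. If slot $1$ holds $x$, change the tag to $\iota(x)$, which preserves the position. Otherwise $y$ lies on the route requested by some $p_i$ that has arrived by round $b$. Follow the routes to $p_{\lfloor i/2\rfloor}$, then $p_{\lfloor i/4\rfloor}$, and so on. They all belong to rounds at most $b$. After at most $k+1$ routes we reach $0^gp_0$, whose slot $1$ holds $x$.

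Append one step inside $Y_0$, so that the walk has positive length. For large enough $n_0(r)$, its length is $(\log N)^{O(1)}$, with an absolute exponent.

Now take any program in the fiber, and lift the walk from its vertex $y$. Start in its own slot, choose a slot holding $x$ at each later vertex, and choose slot $2$ at the last. By Lemma 3.5, each step costs at most $e+1$ flips, and at most $e$ further flips reach the core. The core has diameter at most $N$, which proves both assertions. ∎

Outside the palette, the slots preserve the components of the fibers of $U$. The reduction of [Myr26, Theorem 5.4] therefore adapts to this machine.

**Theorem 5.2** (Uniform hardness; previewed in Theorem 1.1). *$\mathrm{Conn}(V_r)$ is $\mathsf{PSPACE}$-complete, and $\mathrm{Conn}_x(V_r)\in\mathsf P$ for every $x$.*

*Proof.* Both upper bounds follow from Fact 2.1(3). Take an instance $(\varphi,v_0,v_1)$ of Fact 2.2, of length $l$, and put $x=1^l$. Construct a machine $M$ that stores $\varphi$ and $x$, prints $x$ on satisfying assignments, and prints the empty string on all other inputs, in time polynomial in $l$.

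Put $N=h+|\langle M\rangle|+|v_0|$, so that $l\le N\le l^{O(1)}$. Palette strings have length $O(r\log N)$, so $x$ is outside the palette for large $l$. The finitely many shorter instances are handled by a table.

For a constant $b$, the machine $U$ halts within $N^b$ steps on all $\langle M\rangle v$ with $|v|=|v_0|$. At deadline $t=N^{cb}$, the fiber of $x$ is a union of slots $B(0^gp,0)$. Among the bodies $\langle M\rangle v$, exactly those with satisfying $v$ occur. By Fact 2.1(1), no body obtained from these by flipping one bit of $\langle M\rangle$ occurs.

Lemma 3.5 now shows that $(x,1^t,0^h\langle M\rangle v_0,0^h\langle M\rangle v_1)$ is in $\mathrm{Conn}(V_r)$ exactly when the given instance is positive. This query is computable in polynomial time. ∎

The header of $V_r$ has $\log r+O(1)$ bits, while its exponent is $O(1/r)$. This matches Theorem 4.3.

**Corollary 5.3** (The optimal exponent; previewed in Theorem 1.2). *There is an absolute constant $C$ such that, for all large $d$,*
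$$2^{-d-3}\le\inf\{\gamma(V):V\text{ adjunction-universal},\ |\langle E\rangle_V|=d\}\le C\,2^{-d}.$$
*The upper bound is met by a machine satisfying the reference conditions.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, put $g=d-2e-|\langle E\rangle|$ and $r=2^{g-2}-1$. For $g\ge3$ we have $\lceil\log(4r+1)\rceil=g$, so the code of $E$ for $V_r$ has length $d$. Theorem 5.1 gives $\gamma(V_r)\le1040\cdot2^{-g}$. ∎

## 6. Targets with Connected Fibers

One disconnected fiber bounds the threshold from below, so Theorem 4.4 applies directly.

**Corollary 6.1** (Thresholds of individual targets; previewed in Theorem 1.3). *Let $V$ be adjunction-universal, and take $a$ from Theorem 4.4. Then $N_V(x)>2^{K(x)/a}$ for all but finitely many $x$. For large $m$, all but at most $2^{m/2}$ of the $m$-bit targets have $N_V(x)>2^{m/(2a)}$.*

*Proof.* Only finitely many strings have complexity below a given constant. So $N=\lfloor2^{K(x)/a}\rfloor$ is at least $K(x)+a$ for all but finitely many $x$. At this length and all sufficiently late deadlines, the fiber has at least two components. Hence $N_V(x)\ge N+1$. For the second assertion, Kraft's inequality shows that at most $2^{m/2}$ strings have $K(x)<m/2$. ∎

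This completes the classification of the sets $G(V)$.

**Corollary 6.2** (Exactly the finite sets; previewed in Theorem 1.3). *A set of strings equals $G(V)$ for some adjunction-universal $V$ if and only if it is finite.*

*Proof.* Members of $G(V)$ have threshold zero, so Corollary 6.1 makes $G(V)$ finite. The converse is Fact 2.1(4). ∎
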